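# The Price of Overlap in Counting Closely Spaced Multi-tone Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the simulations of Tran and Wang with well-separated directions of arrival (DOAs), the maximum-a-posteriori (MAP) estimate of the number of sources is nearly unaffected by overlap between the sources' tones. We determine how far any estimate can carry this property to closely spaced DOAs. We consider a uniform linear array of $D$ sensors in white Gaussian noise, a bounded number $2\le K\le (D+1)/2$ of sources with spatial frequencies at least $\delta/D$ apart ($\delta\le1$), and $M\gtrsim\log D$ tones. The worst-case signal-to-noise ratio (SNR) needed for counting is found up to constants and at most a factor $\log D$. With a well-conditioned source correlation matrix, it is $\rho_0=\delta^{2-2K}/\sqrt M$. If the smallest eigenvalue of that matrix is only known to be at least $\eta$, it is larger by the factor $\min(\eta^{-1/2},\delta^{2-K})+\min(\eta^{-1},\rho_0)$. For rank at least $R$ and Kruskal rank at least $r$, with a fixed small conditioning constant, the threshold is a staircase that alternates between the rates $1/M$ and $1/\sqrt M$. For large $M$, its ratio to $\rho_0$ is $\delta^{-(K-R-r)_+}$. One estimate attains all these thresholds without knowing the noise variance, separation or correlation.

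## I. Introduction

A linear sensor array must usually decide how many sources are present before it can locate them. Two kinds of correlation make this decision hard. Sources with nearby DOAs have correlated steering vectors, and sources that occupy the same tones may have correlated amplitudes.

Tran and Wang [1] derived a MAP estimate of the number of multi-tone sources under the assumption of orthogonal steering vectors. With well-separated DOAs, their simulations show nearly the same performance at overlapping ratios of 0%, 99.9% and 100%. They leave correlated steering vectors and unequal source powers for future work.

In this paper, we ask what the best possible extension of their method could achieve. We show that unequal powers are harmless, but that insensitivity to overlap cannot survive at small separation. We also compute the loss.

### A. Related works

Coherent sources can be counted by minimum description length [2], weighted subspace fitting [3] or eigenvalue tests after spatial smoothing [4]. Rank and Kruskal rank govern when smoothing restores a nonsingular source covariance [5], [6]. The effect of coherence on the Cramér–Rao bound is studied in [7]. These works do not give the minimax SNR for counting as the separation tends to zero. Classical statistical resolution limits, such as [8], concern two sources.

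The closest sharp result for general $K$ is due to Liu and Zhang [9]. For one snapshot with bounded deterministic noise, they show that counting requires an amplitude-to-noise ratio of order $\delta^{2-2K}$. This corresponds to the term $\delta^{4-4K}/M$ below. Wen et al. [10] obtain a counting guarantee with that exponent for one amplitude vector in Gaussian noise.

For many snapshots, resolution under bounded noise is studied in [11], [12]. Li et al. [13] bound the location errors of MUSIC and ESPRIT in terms of the smallest eigenvalue of the source covariance. They assume known $K$, full rank and noise below the smallest signal singular value. The baseline $\rho_0$ agrees with the two-point analysis of moment-matched power distributions in [14], and we do not claim it as new.

Several of our tools are borrowed. Moment matching and the annihilating polynomial are used for counting in [9], and decimation is used for super-resolution in [15]. Choosing the smallest model in a confidence set follows [16].

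### B. Paper's contributions

We prove lower and upper bounds that match jointly in the separation, the number of tones and the amplitude correlation. The number of sources is bounded, and the two bounds differ by constants and at most a logarithm of the array size.

For almost overlapping sources, Theorem 1 gives the dependence on the smallest eigenvalue $\eta$ of the correlation matrix. For large $M$, the penalty is $\eta^{-1/2}$ until it saturates at $\delta^{2-K}$. It is therefore invisible in any two-source analysis.

For rank-deficient sources, Theorem 2 gives a threshold with $2\min(r,K-R)$ regimes in $M$. When rank and Kruskal rank coincide, rank $K/2$ already removes the large-$M$ penalty, and smaller rank does not. To our knowledge, neither law was known.

All lower bounds are worst-case statements over amplitude matrices with the prescribed correlation constraints. They do not assert that the particular in-phase spectra simulated in [1] are hard.

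### C. Paper's organization

Section II gives the model and Section III states the thresholds. The lower bounds are proved in Section IV and the upper bounds in Section V. Section VI returns to the scenarios of [1], and Section VII concludes. Two deterministic ingredients are proved in the appendices.

## II. Sensor array's model

### A. DOA model

As in [1], the data in the frequency domain are
$$Y=V_\omega A+Z\in\mathbb C^{D\times M}.$$
The columns of $V_\omega$ are the steering vectors $v_D(\omega_k)=(e^{j\omega_kd})_{d=0}^{D-1}$. The amplitude matrix $A$ is deterministic and unknown, with nonzero rows $a_1,\dots,a_K$. The entries of $Z$ are independent $\mathcal{CN}(0,\sigma^2)$.

We call $(\omega,A,\sigma)$ a *scene*. The SNR of source $k$ is $D\|a_k\|^2/(M\sigma^2)$, the normalization of [1]. A scene is *$(\delta,\rho)$-regular* if its frequencies are at least $\delta/D$ apart modulo $2\pi$ and every source has SNR at least $\rho$. The sources need not form one cluster, and their powers have no upper bound.

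### B. Overlap conditions for amplitudes

Let $\Gamma_{kl}=a_ka_l^*/(\|a_k\|\|a_l\|)$ be the correlation matrix, with eigenvalues $\lambda_1\ge\dots\ge\lambda_K$. We use two classes:

- $\mathcal O(\eta)$ consists of all $\Gamma$ with $\lambda_K\ge\eta$.
- $\mathcal R(R,r,\eta)$, for $1\le r\le R\le K$, consists of all $\Gamma$ with $\lambda_R\ge\eta$ whose $r\times r$ principal submatrices are all $\succeq\eta I$.

The second condition is a quantitative form of rank at least $R$ and Kruskal rank at least $r$. Both $\mathcal O(0)$ and $\mathcal R(1,1,1)$ contain every correlation matrix.

In the first class, $\eta$ plays the role of the non-overlapping fraction. Indeed, take equal rectangular bands with overlapping ratio $\vartheta$, as in [1]. Adjacent sources have correlation $\vartheta$, so $\lambda_K\le1-\vartheta$. Conversely, for each $i$ up to the shift between bands, the $i$-th tones of the $K$ bands form a unitriangular 0/1 submatrix of $A$. Hence $\lambda_K$ has order $1-\vartheta$.

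## III. SNR thresholds for the number of sources

Throughout, $2\le K\le K_{\max}$, $D\ge2K_{\max}-1$ and $0<\delta\le1$. For an error probability $0<\alpha\le1/2$, put $M'=M/\log(D/\alpha)$. The positive constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on $K_{\max}$ unless stated otherwise.

We say that counting over a class is *impossible at level $\rho$* if every estimate, even one that knows $\sigma$, does one of the following with probability at least $0.4$:

- it fails to return $K$ on some $(\delta,\rho)$-regular $K$-source scene with $\Gamma$ in the class;
- it returns $K$ on some $(\delta,\rho)$-regular scene with $K-1$ sources.

An estimate *succeeds at level $\rho$* if it has both of the following properties:

- on each $(\delta,\rho)$-regular $K$-source scene with $\Gamma$ in the class, it returns $K$ with probability at least $1-\alpha$;
- on each scene with at most $K_{\max}$ sources, it overestimates with probability at most $\alpha$.

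The estimate $\widehat K$ below is defined in Section V. It uses only $Y$, $K_{\max}$ and $\alpha$.

**Theorem 1 (Almost overlapping sources).** *Let $0\le\eta\le1/2$, with $1/0=\infty$, and put*
$$\rho_0=\frac{\delta^{2-2K}}{\sqrt M},\qquad T_1(M)=\rho_0\Big[\min\big(\eta^{-1/2},\delta^{2-K}\big)+\min\big(\eta^{-1},\rho_0\big)\Big].$$
*Over $\mathcal O(\eta)$:*

*(a) if $M\ge C$, counting is impossible at level $cT_1(M)$;*

*(b) if $M'\ge C$, then $\widehat K$ succeeds at level $CT_1(M')$.*

**Theorem 2 (Rank-deficient sources).** *Let $1\le r\le R\le K$ and $m=K-R$, and put*
$$T_2(M)=\min_{1\le\ell\le r}\left[\frac{\delta^{-2(K+m+\ell-2)}}{M}+\frac{\delta^{-(2K-2+(m-\ell)_+)}}{\sqrt M}\right].$$
*There is $\eta_K>0$, depending only on $K$, such that over $\mathcal R(R,r,\eta)$:*

*(a) if $0<\eta\le\eta_K$ and $M\ge C$, counting is impossible at level $cT_2(M)$;*

*(b) if $0<\eta\le1$ and $M'\ge C$, then $\widehat K$ succeeds at level $C_\eta T_2(M')$, where $C_\eta$ depends only on $K_{\max}$ and $\eta$.*

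For fixed $D$ and $\alpha$, parts (a) and (b) match up to constants. In general, $T_i(M')\le T_i(M)\log(D/\alpha)$.

## IV. Lower bounds via Gaussian priors

Let us set $\sigma=1$ and place all sources at frequencies $2\delta x/D$, with nodes $x\in[-1/4,K-3/4]$. Nodes within one scene will be at least $1/2$ apart, which gives the required separation.

Put $\mathbf a(x)=D^{-1/2}v_D(2\delta x/D)$. The $i$-th derivatives of $\mathbf a$ and of $\mathbf a\mathbf a^*$ have Frobenius norm at most $(2\delta)^i$.

### A. A pair of priors

Choose $K$ nodes $x_k$ and $K-1$ nodes $x_k'$. Choose loading matrices $F=[F_S,F_W]$ and $F'=[F'_S,F'_W]$, with one row per node, at most $K+1$ columns and all row norms $\asymp1$. The blocks $F_S$ and $F_S'$ have equally many columns. Write
$$[X_S,X_W]=[\mathbf a(x_k)]_kF,\qquad [X'_S,X'_W]=[\mathbf a(x'_k)]_kF',$$
$$E_S=\|X_S-X_S'\|_F,\qquad E_W=\|X_WX_W^*-X_W'X_W'^*\|_F.$$
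Thus the S columns are compared as signals and the W columns only through their covariance. Let $\Gamma_F$ be the correlation matrix of the rows of $F$.

**Lemma 3 (Indistinguishable priors).** *Suppose that $\Gamma_F$ belongs to either class with parameter $5\eta/3$, and that $M\ge C$. Then counting over that class with parameter $\eta$ is impossible at level*
$$c\min\left(\frac1{ME_S^2},\frac1{\sqrt M\,E_W}\right).$$

*Proof.* Draw $A=\sqrt{\varrho/D}\,F\Xi$ or $A=\sqrt{\varrho/D}\,F'\Xi$, where $\Xi$ has independent $\mathcal{CN}(0,1)$ entries. Split the noise into two independent halves. Each column of $Y$ is then a sum of an S part and an independent W part, and the Kullback–Leibler divergence is at most the sum of their divergences.

Conditioning on $\Xi$ bounds the S divergence by $2\varrho E_S^2$. The W parts are centered Gaussian with covariances $\Sigma,\Sigma'\succeq I/2$. Their symmetrized divergence is
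$$\operatorname{tr}\big[\Sigma^{-1}(\Sigma-\Sigma')\Sigma'^{-1}(\Sigma-\Sigma')\big]\le4\varrho^2E_W^2.$$
Take $\varrho$ to be a small multiple of the minimum in the statement. By Pinsker's inequality, the two laws of $Y$ are within total variation $0.1$. Hence one of the two errors has probability at least $0.45$ under its prior.

For $M\ge C$, we have $\frac34I\preceq\Xi\Xi^*/M\preceq\frac54I$ with probability at least $0.99$. On this event every SNR is $\gtrsim\varrho$. Also, each ordered eigenvalue of $\Gamma$, or of a principal submatrix, is at least $3/5$ of its counterpart for $\Gamma_F$. Some realization in this event has error probability at least $0.4$. ∎

### B. Binomial amplitudes

Give node $i/2$ the weight $\beta_i=\binom{2K-2}{i}$, for $0\le i\le2K-2$. Even indices form the first scene and odd indices the second. The signed weights $(-1)^i\beta_i$ annihilate polynomials of degree below $2K-2$.

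First take $F_W$ and $F'_W$ to be $\operatorname{diag}(\sqrt{\beta_i})$, with no S columns. Then $\Gamma_F=I$, and Taylor's theorem gives $E_W\lesssim\delta^{2K-2}$. For both classes with $\eta\le1/2$, counting is therefore impossible at level
$$c\rho_0.\tag{1}$$

Next multiply these W blocks by $\sqrt{\eta'}$, where $0\le\eta'\le1$, and add one S column with entries $\beta_i$. Then $\Gamma_F\succeq c\eta' I$, $E_S\lesssim\delta^{2K-2}$ and $E_W\lesssim\eta'\delta^{2K-2}$. The level in Lemma 3 is at least
$$c\min(\rho_0^2,\rho_0/\eta').\tag{2}$$

### C. Rank-deficient amplitudes

The remaining loadings are residues of rational functions. For a proper rational function $H$ with simple real poles, put $\langle H\rangle=\sum_x\operatorname{Res}_x(H)\,\mathbf a(x)$.

Let $P$ be monic of degree at most $2K$, with roots in our interval that are $\gtrsim1$ apart. The residues of $x^l/P$ sum to zero for $l\le\deg P-2$. Taylor's theorem then gives
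$$\|\langle x^i/P\rangle\|\lesssim\delta^{\deg P-1-i},\qquad 0\le i<\deg P.\tag{3}$$

*Proof of Theorem 2(a).* If $m=0$, then $T_2(M)\le2\rho_0$ and (1) suffices. Let $m\ge1$. Fix $0\le\ell\le r$, put $s=r-\ell$ and $K'=m+r$, and define
$$q_1=\prod_{i=1}^{K'-1}(x-i),\qquad p_1=xq_1-\varepsilon x^s,\qquad p_0=\prod_{i=K'}^{K-1}(x-i).$$
Choose $\varepsilon=\varepsilon(K)>0$ so small that $p_1$ has a real root within $1/4$ of each of $0,\dots,K'-1$. These three polynomials are pairwise coprime. The nodes of the two scenes are the roots of $p=p_0p_1$ and of $q=p_0q_1$.

For each polynomial $e$ of degree below $r$, solve $bq_1-\tilde bp_1=e$ with $\deg b<K'$ and $\deg\tilde b<K'-1$. Then
$$\frac bp-\frac{\tilde b}q=\frac e{p_0p_1q_1}.\tag{4}$$
The residues of $b/p$ and $\tilde b/q$ give one column of $F$ and one of $F'$. We use the following columns:

- S columns for $e=1,x,\dots,x^{s-1}$;
- for each root of $p_0$, an S column equal to the unit vector at that node in both scenes;
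- W columns for $e=\varepsilon x^{s+u}$ with $0\le u<\ell$, for which $b=x^{u+1}$ and $\tilde b=x^u$.

By (4), the row at a root of $p_1$ or $q_1$ is a nonzero multiple of $(1,x,\dots,x^{r-1})$, up to column scaling and added zeros. Each root of $p_0$ has a column of its own. Hence all rows are nonzero, any $r$ rows of $F$ are independent, and $F$ has rank $r+K-K'=R$. For given $K$ there are finitely many such matrices, so Lemma 3 applies with some $\eta_K\in(0,1/2]$.

The denominator in (4) has degree $K+K'-1$. By (3), $E_S\lesssim\delta^{K+m+\ell-1}$, and $E_S=0$ if $\ell=r$. Each column of $X_W$ or $X_W'$ has norm $\lesssim\delta^{K-1-\ell}$, while corresponding columns differ by $\lesssim\delta^{K+m-1}$. Thus $E_W\lesssim\delta^{2K-2+m-\ell}$, and $E_W=0$ if $\ell=0$.

Set $S_r=W_0=\infty$ and otherwise
$$S_\ell=\delta^{-2(K+m+\ell-1)}/M,\qquad W_\ell=\delta^{-(2K-2+m-\ell)}/\sqrt M.$$
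By Lemma 3 and (1), counting is impossible at level $c\rho_1$, where
$$\rho_1=\max\Big(\rho_0,\max_{0\le\ell\le r}\min(S_\ell,W_\ell)\Big).$$
Take the least $\ell$ with $S_\ell>\rho_1$. Then $\ell\ge1$, $S_{\ell-1}\le\rho_1$ and $W_\ell\le\rho_1$. Hence $T_2(M)\le S_{\ell-1}+\max(W_\ell,\rho_0)\le2\rho_1$. ∎

### D. Almost overlapping amplitudes

*Proof of Theorem 1(a).* We first construct loadings with an adjustable smallest singular value, using Padé approximation. Let $K\ge3$ and $\theta\in[0,1]$, and put
$$G(y)=(1+y)^{K-2},\qquad Q_\theta(y)=\prod_{i=1}^{K-1}(y-\theta i).$$
We claim that for $0\le u\le K-2$ there are real polynomials with
$$e_u=g_uG+d_uQ_\theta,\qquad \deg g_u\le u,\quad\deg d_u<u,\tag{5}$$
where $e_u$ is monic of degree $K-2-u$ and all coefficients are $\lesssim1$.

Divisibility of $g_uG-e_u$ by $Q_\theta$ is a system of $K-1$ linear equations in $K-1$ unknowns, continuous in $\theta$. A homogeneous solution gives a polynomial $gG-e$, with $\deg e<K-2-u$, that has $K-1$ zeros in $[0,\infty)$ counted with multiplicity.

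Expanding $g$ in powers of $1+y$ shows that the $(K-2-u)$-th derivative of this polynomial is $(1+y)^u\tilde g$, with $\deg\tilde g=\deg g\le u$. By Rolle's theorem, $\tilde g$ has $u+1$ zeros. Thus $g=0$, and then $e=0$. The system is invertible for every $\theta\in[0,1]$, and compactness proves the claim.

Now let $\delta\le\theta\le1$. Take as nodes the roots of
$$q=\prod_{i=1}^{K-1}(x-i),\qquad p=xq-\varepsilon G(\theta x).$$
Here $\varepsilon=\varepsilon(K)>0$ is so small that the roots of $p$ are real and within $1/4$ of $0,\dots,K-1$ for all $\theta$. Since $|p|\ge\varepsilon$ at the roots of $q$, all roots of $pq$ are $\gtrsim1$ apart.

We use only W columns, given by the residues of $b_u/p$ and $\tilde b_u/q$, where
$$b_u=xg_u(\theta x)+\varepsilon\theta^{K-1}d_u(\theta x),\qquad\tilde b_u=g_u(\theta x).$$
We add one more column with $b=\theta^{K-2}$ and $\tilde b=0$.

Since $Q_\theta(\theta x)=\theta^{K-1}q(x)$, equation (5) gives $b_uq-\tilde b_up=\varepsilon e_u(\theta x)$. From (3) and $\delta\le\theta$,
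$$\|\langle\tilde b_u/q\rangle\|\lesssim\theta^u\delta^{K-2-u},\qquad\|\langle b_u/p-\tilde b_u/q\rangle\|\lesssim\theta^{K-2-u}\delta^{K+u}.$$
The second bound is at most the first. The extra column has signal norm $\lesssim\theta^{K-2}\delta^{K-1}$. Therefore $E_W\lesssim\theta^{K-2}\delta^{2K-2}$.

At a root $x$ of $p$, the row of $F$ is
$$\frac{\big(\varepsilon e_0(\theta x),\dots,\varepsilon e_{K-2}(\theta x),\ \theta^{K-2}q(x)\big)}{p'(x)q(x)}.$$
At a root of $q$, the entries of $F'$ are $-\varepsilon e_u(\theta x)/(p(x)q'(x))$ and a final zero. Because $e_{K-2}=1$, all rows have norm $\asymp1$.

The $e_u$ are obtained from the monomials by a bounded unitriangular change of basis. The values of $1,x,\dots,x^{K-2},q$ at the roots of $p$ form a matrix with bounded inverse. Hence $\sigma_{\min}(F)\gtrsim\theta^{K-2}$.

Given $\eta'\in[0,1]$, choose $\theta^{K-2}=\max(\sqrt{\eta'},\delta^{K-2})$. Then $\Gamma_F\succeq c\eta' I$, and the level in Lemma 3 is at least
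$$c\rho_0\min(\eta'^{-1/2},\delta^{2-K}).\tag{6}$$
For $K=2$, this level already follows from (1).

If $\eta$ is below a small constant, apply (2) and (6) with $\eta'=C\eta$. The larger of the two levels is $\gtrsim T_1(M)$. Otherwise $T_1(M)\asymp\rho_0$, and (1) suffices. ∎

## V. An estimate attaining the thresholds

### A. Covariance matching on subarrays

Let $n=2K_{\max}-1$. For $1\le L\le D/n$ and a unit vector $w\in\mathbb C^L$, define
$$(\Phi y)_i=\sum_{d=0}^{L-1}\overline{w_d}\,y_{iL+d},\qquad0\le i<n.$$
The rows of $\Phi$ are orthonormal, and $\Phi v_D(\omega)=(w^*v_L(\omega))\,v_n(L\omega)$. So $\Phi Y$ follows our model with $n$ sensors.

Let $\mathcal F$ contain these maps for all $L$ and for all $w$ proportional to a combination of at most $K_{\max}$ distinct vectors $v_L(2\pi i/L)$, with coefficients in $\{1,\dots,K_{\max}+1\}$. Then $|\mathcal F|\le D^C$.

Let $\mathcal M_k$ be the set of matrices $sI+VPV^*$, where $s>0$, $P\succeq0$ and $V$ consists of $k$ steering vectors of length $n$. Put $\tau=C_0/\sqrt{M'}$, with a large constant $C_0$. The estimate $\widehat K$ is the least $k\in\{0,\dots,K_{\max}\}$ such that, for every $\Phi\in\mathcal F$, some $\Sigma'\in\mathcal M_k$ satisfies
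$$(1-\tau)\Sigma'\preceq\widehat\Sigma_\Phi\preceq(1+\tau)\Sigma',\qquad\widehat\Sigma_\Phi=\Phi YY^*\Phi^*/M.\tag{7}$$
If there is no such $k$, we set $\widehat K=K_{\max}$.

The estimate is scale invariant, so let $\sigma=1$. Put $B=\Phi V_\omega A/\sqrt M$, $E=\Phi Z$ and $\Sigma=I+BB^*$. Then
$$\|\Sigma^{-1/2}(\widehat\Sigma_\Phi-\Sigma)\Sigma^{-1/2}\|\le\frac{2\|\Sigma^{-1/2}BE^*\|}{\sqrt M}+\Big\|\frac{EE^*}M-I\Big\|.$$
Both matrices on the right are $n\times n$. The first has Gaussian entries of variance at most one. The entries of the second are averages of $M$ independent centered sub-exponential variables.

By Gaussian tails and Bernstein's inequality, the right side exceeds $\tau\le1/3$ with probability at most $Ce^{-cM\tau^2}$. For large $C_0$, a union bound shows that, with probability at least $1-\alpha$, the true $\Sigma$ satisfies (7) for all $\Phi$. On this event $\widehat K$ does not overestimate, whatever the scene.

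### B. Reduction to polynomials

Suppose that this event holds, that the scene is $(\delta,\rho)$-regular and that $\widehat K<K$. Appendix B gives $\Phi\in\mathcal F$ for which the frequencies $L\omega_k$ are $\gtrsim\delta$ apart and $|w^*v_L(\omega_k)|^2\gtrsim D$ for all $k$.

For this $\Phi$, some $\Sigma'=sI+V'PV'^*\in\mathcal M_{K-1}$ also satisfies (7). Thus $-3\tau\Sigma\preceq\Sigma'-\Sigma\preceq3\tau\Sigma$ and $\Sigma\preceq2\Sigma'$. Since $n>K$, comparing smallest eigenvalues gives $|s-1|\le3\tau$.

If $V'^*\phi=0$, then $\Sigma'\phi=s\phi$ and $\phi^*\Sigma\phi\le4\|\phi\|^2$. For every $\psi$, it follows that
$$|\psi^*BB^*\phi|\le|\psi^*(\Sigma-\Sigma')\phi|+3\tau\|\psi\|\|\phi\|\le9\tau\|\phi\|\big(\|\psi\|+\|B^*\psi\|\big).\tag{8}$$

Rotate the $2K-1$ frequencies of $\Sigma$ and $\Sigma'$ by a common angle, so that each is at least $\pi/(2K)$ from $\pi$. This is a unitary change of coordinates. With $z=\tan(\omega/2)\in[-2K,2K]$, we have
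$$v_n(\omega)=(1-jz)^{1-n}\,T\,(1,z,\dots,z^{n-1})^{\mathsf T}$$
for a fixed invertible matrix $T$. The true frequencies become real nodes $z_1,\dots,z_K$ that are $\gtrsim\delta$ apart. Let $q$ be the monic polynomial whose roots are the other $K-1$ nodes.

If $g$ is the polynomial with coefficient vector $T^*\psi$, then
$$B^*\psi=Ug:=\sum_{k=1}^Kg(z_k)u_k.$$
Here $u_k$ is a scalar multiple of $a_k^*$ with $\|u_k\|^2\gtrsim\rho$. The correlation matrix of the $u_k$ is $\Gamma$ up to a diagonal unitary conjugation, which preserves both classes.

Let $\|g\|$ denote the Euclidean norm of the coefficients. Then (8) implies, with $t=C\tau$,
$$|(Ug)^*U\varphi|\le t\|\varphi\|\big(\|g\|+\|Ug\|\big)\quad\text{whenever }\deg g,\deg\varphi\le2K-2\text{ and }q\mid\varphi.\tag{9}$$

### C. Upper bounds

**Proposition 4 (Distance to fewer sources).** *Let $z_1,\dots,z_K\in[-2K,2K]$ be at least $\delta$ apart. Let the vectors $u_k$ have $\|u_k\|^2\ge\rho$ and correlation matrix $\Gamma$. Let $q$ be monic of degree $K-1$ with all roots in $[-2K,2K]$. Suppose that (9) holds with $0<t\le1$.*

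*(i) If $\Gamma\in\mathcal O(\eta)$, then*
$$t\gtrsim\eta\rho\,\delta^{2K-2}\qquad\text{and}\qquad t\gtrsim\min(\sqrt\rho,\sqrt\eta\,\rho)\,\delta^{2K-2}.$$

*(ii) If $\Gamma\in\mathcal R(R,r,\eta)$ with $\eta>0$, then for each $1\le\ell\le r$,*
$$t\gtrsim\min\big(\sqrt\rho\,\delta^{K+m+\ell-2},\ \rho\,\delta^{2K-2+(m-\ell)_+}\big),$$
*with a constant that also depends on $\eta$.*

The proof is in Appendix A.

*Proof of Theorems 1(b) and 2(b).* Suppose $\widehat K<K$ on the event of Section V-A. Apply Proposition 4 with $c\delta$, $c\rho$ and $t\asymp1/\sqrt{M'}$. Part (ii) gives $\rho\lesssim T_2(M')$, with a constant depending on $\eta$. This proves Theorem 2(b).

For Theorem 1(b), evaluate $\rho_0$ at $M'$. Part (i), and part (ii) for the class $\mathcal R(1,1,1)$, give
$$\rho\lesssim\rho_0/\eta,\qquad\rho\lesssim\max(\rho_0^2,\rho_0\eta^{-1/2}),\qquad\rho\lesssim\max(\rho_0^2,\rho_0\delta^{2-K}).$$
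Together these imply $\rho\lesssim T_1(M')$. So underestimation cannot occur on this event at level $CT_1(M')$. ∎

## VI. Consequences for multi-tone sources

Let us fix $\alpha$ and revisit the three scenarios of [1].

### A. Well-separated sources

The case $\delta=1$ covers all DOAs that are at least a beamwidth apart. By Theorem 1 with $\eta=0$, an SNR of order $\sqrt{\log D/M}$ then suffices for any overlap. This supports the insensitivity reported in [1]. It also shows that the level of $-10$ dB observed there is not a fixed limit, since the required SNR tends to zero as $M$ grows.

### B. Closely spaced sources

For $M\ge\delta^{4-4K}$, Theorem 1 gives
$$T_1(M)/\rho_0\asymp\min(\eta^{-1/2},\delta^{2-K}).$$
Thus, for three or more sources, no method can keep the threshold $\rho_0$ uniformly over separation and overlap, however many tones it observes.

To display the staircase in Theorem 2, let $m\ge1$ and write $\sqrt M=\delta^{-\mu}$. Then
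$$T_2(M)\asymp\rho_0\,\delta^{-\beta(\mu)},\qquad\beta(\mu)=\min_{1\le\ell\le r}\max\big(2(m+\ell-1)-\mu,\ (m-\ell)_+\big).$$
For $1\le\ell\le\min(m,r)$, the exponent equals $m-\ell$ on $[m+3\ell-2,\,m+3\ell]$. The last of these steps extends to infinity, and elsewhere the slope is $-1$. Over one full period, $M$ grows by $\delta^{-6}$ and the threshold falls by $\delta^4$, so its average rate is $M^{-2/3}$.

For example, five sources with $R=r=2$ have four regimes:

| Number of tones | $T_2(M)$, up to constants |
|---|---|
| $M\le\delta^{-8}$ | $\delta^{-14}/M$ |
| $\delta^{-8}\le M\le\delta^{-12}$ | $\delta^{-10}/\sqrt M$ |
| $\delta^{-12}\le M\le\delta^{-14}$ | $\delta^{-16}/M$ |
| $M\ge\delta^{-14}$ | $\delta^{-9}/\sqrt M$ |

In general, the final penalty is $\delta^{-(K-R-r)_+}$. It stays bounded as $\delta\to0$ exactly when $R+r\ge K$.

### C. Decayed sources

Our upper bounds allow arbitrary ratios between source powers, while our lower bounds use comparable powers. Once SNR is measured at the weakest source, decay therefore has no effect on these worst-case orders.

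## VII. Conclusion

For a bounded number of sources in white Gaussian noise, we have found the worst-case price of overlap in counting closely spaced sources, up to constants and a logarithm of the array size. This price limits every extension of the MAP method of [1] to correlated steering vectors.

We have not optimized the constants or determined when the logarithm is necessary. Our estimate also involves a nonconvex search and is not designed for speed. Whether a simple Bayesian criterion attains the same thresholds remains open.

## Appendix A. Proof of Proposition 4

### Preliminary bounds

The open intervals of radius $\delta/2$ about the nodes are disjoint, so one of them contains no root of $q$. Also, (9) with $g=\varphi=q$ gives $\|Uq\|^2\lesssim t(1+\|Uq\|)$. Hence
$$\max_k|q(z_k)|\gtrsim\delta^{K-1},\qquad\|Uq\|^2\lesssim t.\tag{10}$$

The map $U$ sends the polynomials of degree at most $2K-2$ onto the span of the $u_k$. Let $s_i>0$ be its singular values and $e_i$ its left singular vectors. For multiples $\varphi$ of $q$, taking $g$ to be a right singular vector in (9) gives the second of the bounds
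$$|e_i^*Ug|\le s_i\|g\|,\qquad|e_i^*U\varphi|\le t(1+1/s_i)\|\varphi\|.\tag{11}$$
Let $\Pi$ be the orthogonal projector onto the span of the $e_i$ with $s_i\le1$. Then
$$\|(I-\Pi)U\varphi\|\lesssim t\|\varphi\|.\tag{12}$$

Put $p=\prod_k(z-z_k)$. For a real polynomial $f$ with $\deg f<K$ and $\|f\|\lesssim1$, define the Hermitian matrix
$$\Omega=\sum_k\nu_ku_ku_k^*,\qquad\nu_k=p'(z_k)q(z_k)f(z_k).$$
Write $(p(z)-p(y))/(z-y)=\sum_{i<K}p_i(z)y^i$. At $(z_k,z_l)$, this polynomial equals $p'(z_k)$ if $k=l$ and zero otherwise. Therefore
$$\Omega=\sum_{i<K}U(fp_i)\,\big(U(qz^i)\big)^*.$$
By (11), $|e_a^*\Omega e_b|\lesssim ts_a(1+1/s_b)$. Since $\Omega$ is Hermitian, we may order the indices so that $s_a\le s_b$. This gives $|e_a^*\Omega e_b|\lesssim t(1+\min(s_a,s_b))$, and hence
$$\|\Omega\Pi\|\lesssim t.\tag{13}$$

### Proof of (i)

The first claim follows from (10) and $\|Uq\|^2\ge\eta\sum_k|q(z_k)|^2\|u_k\|^2$.

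For the second, take $f=1$ and an index $k$ attaining the maximum in (10). Then $|\nu_k|\gtrsim\delta^{2K-2}$ and $U(qp/(z-z_k))=\nu_ku_k$.

Suppose $t\le c\sqrt\rho\,\delta^{2K-2}$ with small $c$. By (12), $x=\Pi u_k$ has norm at least $\sqrt\rho/2$. The coefficient of $u_k$ in $\Omega x=\sum_l\nu_l(u_l^*x)u_l$ is $\nu_k\|x\|^2$. Thus (13) gives
$$t\|x\|\gtrsim\|\Omega x\|\ge\sqrt\eta\,|\nu_k|\,\|x\|^2\|u_k\|,$$
so that $t\gtrsim\sqrt\eta\,\rho\,\delta^{2K-2}$. ∎

### Proof of (ii)

Constants may now depend on $\eta$. Put $d=m+\ell-1$ and $\kappa=(m-\ell)_+$, so that $\kappa\le d\le K-1$. Suppose that
$$t\le\varepsilon\sqrt\rho\,\delta^{K-1+d},\qquad t\le\varepsilon\rho\,\delta^{2K-2+\kappa}.\tag{14}$$
For small $\varepsilon$, we will build an underdetermined homogeneous linear system with no nonzero solution, which is a contradiction.

*Step 1: two index sets.* Let $J$ index the $\ell$ largest values of $|q(z_k)|\|u_k\|$, and let $\beta$ be the least of these values. Since $\ell\le r$,
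$$\sqrt\eta\max_k|q(z_k)|\|u_k\|\le\Big\|\sum_{k\in J}q(z_k)u_k\Big\|\le\|Uq\|+K\beta.$$
For small $\varepsilon$, (10) and (14) give
$$|q(z_k)|\|u_k\|\gtrsim\sqrt\rho\,\delta^{K-1},\qquad k\in J.\tag{15}$$

Next extend $J$ to a set $\mathcal I$ of size $R$. The squared distances of the unit vectors $u_k/\|u_k\|$ from any subspace of dimension below $R$ sum to at least $\lambda_R\ge\eta$. So we can always add a vector at distance at least $\sqrt{\eta/K}$ from the current span. The resulting normalized Gram matrix has determinant $\gtrsim1$ and trace at most $K$. Hence, for all coefficients $y_k$,
$$\Big\|\sum_{k\in \mathcal I}y_ku_k\Big\|^2\gtrsim\sum_{k\in \mathcal I}|y_k|^2\|u_k\|^2.\tag{16}$$
Let $\mathcal H$ be the span of these $R$ vectors.

*Step 2: vectors in the range of $\Pi$.* For $i\in J$, let $h_i$ be monic with roots $z_k$ for $k\in \mathcal I^c\cup(J\setminus\{i\})$. Its degree is $d$. For $\zeta\in\mathbb C^J$, put
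$$h=\sum_{i\in J}\zeta_ih_i,\qquad y_k=q(z_k)h(z_k),\qquad x=\Pi U(qh).$$
The vector $y$ is supported on $\mathcal I$, so $U(qh)\in\mathcal H$. By (15) and (16), $\|U(qh)\|\gtrsim\sqrt\rho\,\delta^{K-1+d}\|\zeta\|$. By (12) and (14), $\|(I-\Pi)U(qh)\|\lesssim\varepsilon\|U(qh)\|$. Therefore
$$\|x\|\asymp\|U(qh)\|\gtrsim\sqrt\rho\,\max\big(\|y\|,\ \delta^{K-1+d}\|\zeta\|\big).\tag{17}$$
If $h_i(z_k)\ne0$, then $p'(z_k)/h_i(z_k)$ is a product of $K-1-d$ differences of nodes. Thus
$$|h(z_k)/p'(z_k)|\lesssim\delta^{d+1-K}\|\zeta\|.\tag{18}$$

*Step 3: the polynomial $f$.* Since $q$ is monic of degree $K-1$, Lagrange's formula gives $\sum_kq(z_k)/p'(z_k)=1$. If $\kappa=0$, take $f=1$.

Otherwise choose $\kappa+1\le m$ nodes with indices outside $\mathcal I$. Interpolating the constant $1$ at these nodes gives $1=\sum_if_i/f_i(z_i)$, where $f_i$ is monic with the other $\kappa$ chosen nodes as roots. Since $|f_i(z_i)|\ge\delta^\kappa$, we can take $f$ among the $f_i$ so that
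$$|\gamma|\gtrsim\delta^\kappa,\qquad\gamma:=\sum_k\frac{f(z_k)q(z_k)}{p'(z_k)}.\tag{19}$$
In both cases (19) holds, and $S=\{k:f(z_k)\ne0\}$ contains $\mathcal I$ and has $K-\kappa$ elements. Also $|f(z_k)|\ge\delta^\kappa$ on $S$.

Put $\xi=U(qf)$. By (16) and interpolation, each $v\in\mathcal H$ equals $Ug$ for some $g$ with $\deg g<K$ and $\|g\|\lesssim\delta^{1-K}\|v\|/\sqrt\rho$. Then (9) and (14) give the first of the bounds
$$|\xi^*v|\lesssim\varepsilon\sqrt\rho\,\delta^{K-1+\kappa}\|v\|,\qquad|\xi^*x|\lesssim\varepsilon\sqrt\rho\,\delta^{K-1+\kappa}\|x\|.\tag{20}$$
For the second, apply the first to $U(qh)\in\mathcal H$. The remaining term is $\xi^*(I-\Pi)U(qh)$, which is $\lesssim t\|x\|$ in modulus by (12) and (17).

*Step 4: the linear system.* In the unknowns $(\zeta,v,\lambda)\in\mathbb C^J\times\mathcal H\times\mathbb C$, consider
$$\nu_k\Big(u_k^*x-\frac\lambda{p'(z_k)}\Big)=u_k^*v,\qquad k\in S.\tag{21}$$
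There are $\ell+R+1>K-\kappa$ unknowns, so a nonzero solution exists. Let $\Lambda^2=\sum_{k\in S}|u_k^*v|^2$. By (16), $\Lambda\gtrsim\sqrt\rho\,\|v\|$. Define
$$N_1=\sqrt\rho\,\|x\|,\qquad N_2=\Lambda/\delta^{2K-2+\kappa},\qquad N_3=|\lambda|/\delta^{K-1}.$$

First multiply (21) by $\overline{h(z_k)}/(p'(z_k)f(z_k))$ and sum. Since $\sum_k\overline{y_k}\,u_k^*x=\|x\|^2$, bound (18) gives
$$\|x\|^2\lesssim|\lambda|\,\|y\|\,\delta^{1-K}+\delta^{d+1-K-\kappa}\|\zeta\|\Lambda.$$
By (17), this means $N_1\lesssim N_2+N_3$.

Next multiply (21) by $1/p'(z_k)$ and sum, to get
$$\xi^*x-\lambda\gamma=\sum_{k\in S}u_k^*v/p'(z_k).$$
By (19) and (20), $N_3\lesssim\varepsilon N_1+N_2$.

Finally multiply (21) by $v^*u_k$ and sum, to get
$$\Lambda^2=v^*\Omega x-\lambda v^*\xi.$$
Since $x=\Pi x$, bounds (13), (14) and (20) give $N_2\lesssim\varepsilon(N_1+N_3)$.

For small $\varepsilon$, these three inequalities force $N_1=N_2=N_3=0$. Then $v=0$, $\lambda=0$ and, by (17), $\zeta=0$. This contradiction shows that (14) fails. ∎

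## Appendix B. Choice of subarrays

**Lemma 5 (A good subarray map).** *If the $K$ frequencies $\omega_k$ are at least $\delta/D$ apart, then some $\Phi\in\mathcal F$ has frequencies $L\omega_k$ that are $\gtrsim\delta$ apart modulo $2\pi$, and $|w^*v_L(\omega_k)|^2\gtrsim D$ for all $k$.*

*Proof.* Let $|\cdot|_{\mathbb T}$ denote distance to the nearest integer. Take the first $\binom K2+1$ primes, let $Q$ be the largest, and put $c_1=1/(4Q^2)$. We claim that, for any real $x$, at most one of these primes $a$ violates
$$|ax|_{\mathbb T}\ge\min(a|x|_{\mathbb T},c_1).$$
If $|x|_{\mathbb T}\le1/(2Q)$, none does. Otherwise two violations, together with Bézout's identity, would give $|x|_{\mathbb T}<2Qc_1=1/(2Q)$, a contradiction. So one prime works simultaneously for any $\binom K2$ values of $x$.

Put $x_{kl}=(\omega_k-\omega_l)/2\pi$ and $N=\lfloor D/n\rfloor$. Start with $L=1$. While $L\le N/Q$, multiply $L$ by a prime that works for all $Lx_{kl}$. By induction, $|Lx_{kl}|_{\mathbb T}\ge\min(L|x_{kl}|_{\mathbb T},c_1)$. At the end $N/Q<L\le N$, which gives the separation.

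For each $k$, a nearest grid point $2\pi i/L$ has $|v_L(2\pi i/L)^*v_L(\omega_k)|\ge2L/\pi$. Combine the distinct vectors so obtained, with independent uniform coefficients in $\{1,\dots,K+1\}$, into a vector $\tilde w$.

Given the other coefficients, at most one value of the coefficient attached to $k$ makes $|\tilde w^*v_L(\omega_k)|<L/\pi$. The total failure probability is at most $K/(K+1)$, so some choice works for all $k$. Since $\|\tilde w\|\lesssim\sqrt L$ and $L\asymp D$, normalizing $\tilde w$ completes the proof. ∎
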